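# ON THE GEOMETRIC LIMITS OF THE HALPERN METHOD WITH ADAPTIVE ANCHORING PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pinto and Pischke recently proved that the adaptive Halpern iteration of He, Xu, Dong and Mei converges in Hadamard spaces. Their parameters are defined by distances alone, so the method can be written down in any hyperbolic space in the sense of Kohlenbach. We show that their theorem holds in no further complete hyperbolic space. On every hyperbolic space which is not CAT(0), we construct a strict contraction with a fixed point, together with an anchor, for which the method is well defined but diverges. Convergence of the method therefore characterizes Hadamard spaces among complete hyperbolic spaces, and Hilbert spaces among Banach spaces. We also give a different extension of the Hilbert space method which is asymptotically regular in all hyperbolic spaces, for nonexpansive maps with a fixed point. Among Halpern iterations anchored at the starting point, its worst-case residual is exactly optimal at every step, both for the class of CAT(0) spaces and for the class of hyperbolic spaces.

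**Keywords:** Halpern iteration; adaptive anchoring parameters; hyperbolic spaces; characterizations of CAT(0) spaces; rates of asymptotic regularity

**MSC2020 Classification:** 47J26; 47H09; 53C23; 46C15

## 1. Introduction

Let $T$ be a nonexpansive self-map of a Hilbert space and let $p$ be a fixed point of $T$. Halpern's iteration [8], anchored at its starting point $x_0$, is given by
$$x_{n+1}:=\lambda_nx_0\oplus(1-\lambda_n)Tx_n, \tag{H}$$
where $\lambda_n\in[0,1]$ and $\oplus$ denotes convex combination. For $\lambda_n=1/(n+2)$, it converges strongly [24] and satisfies Lieder's estimate $\|x_n-Tx_n\|\le 2\|x_0-p\|/(n+1)$, which is optimal [14, 16]. He, Xu, Dong and Mei [9] showed that both properties survive when $\lambda_n$ is suitably computed from $x_0$, $x_n$ and $Tx_n$, and that the resulting method can be much faster. A related method was studied by Suh, Park and Ryu [23].

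Cheval and Leuştean [4] asked for adaptive parameters of this kind in Banach spaces and in classes of geodesic spaces. Pinto and Pischke [17] gave an answer for Hadamard spaces by replacing the inner product with the quasi-linearization function of Berg and Nikolaev [1]. Written out in distances, their method is
$$x_{n+1}:=\frac{1}{\varphi_n+1}x_0\oplus\frac{\varphi_n}{\varphi_n+1}Tx_n,\qquad \varphi_n:=\frac{d^2(x_0,Tx_n)-d^2(x_0,x_n)}{d^2(x_n,Tx_n)}, \tag{$\mathrm{H_{adp}}$}$$
with $x_{n+1}:=x_n$ if $Tx_n=x_n$. They prove that $\varphi_n\ge n+1$, that $d(x_n,Tx_n)\le 8d(x_0,p)/(n+1)$, and that $(x_n)$ converges to a fixed point.

These formulas make sense in every hyperbolic space, a class which contains all normed spaces and all Busemann spaces (see Section 2 for definitions). With suitable predetermined parameters, (H) has residuals of order $1/n$ throughout this class [4, 19]. One might therefore expect the results of [17] to persist, with worse constants, at least in spaces as regular as $L^r$ for $r$ close to $2$.

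Our first and main contribution is that they do not persist anywhere. On **every** hyperbolic space which is not CAT(0), there are a strict contraction $T$ with a fixed point and an anchor $x_0$ such that all $\varphi_n$ are nonnegative, the sequence $(x_n)$ diverges, and
$$\inf_n d(x_n,Tx_n)>0$$
(Theorem 3.5). In a normed space whose norm does not come from an inner product, the sequence can be made periodic with period three. Thus the convergence theorem of [17] characterizes Hadamard spaces among complete hyperbolic spaces. We prove a corresponding statement for complete Riemannian manifolds as well.

There are two difficulties. The map has to be defined on the whole of an arbitrary space. Moreover, the iteration only sees triangles of a special shape, so one triangle violating the CAT(0) inequality is of no direct use. We proceed by a case distinction. If approximate midpoints can be far from the distinguished midpoints, we trap the iteration in an oscillation. Otherwise, we find a non-Euclidean normed plane at small scales, construct a cycle in that plane, and transfer it to the space.

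Passing to normed planes at small scales is a strategy used by Foertsch, Lytchak and Schroeder [7] and by Kell [11] to recognize CAT(0) spaces among Busemann spaces. Hyperbolic spaces need not be uniquely geodesic, and we instead use Kirchheim's metric differentials [12] together with a first variation argument. The use of an extremal ellipse in the plane is classical in characterizations of inner product spaces [6, 21].

Our second contribution shows that the obstruction lies in the formula for $\varphi_n$, and not in adaptivity. In a Hilbert space, $x_{n+1}$ is the point of the segment $[x_0,Tx_n]$ which is equidistant from $x_n$ and $Tx_n$. One half of this fact appears as inequality $(\diamond)$ in the proof of [17, Lemma 3.1]. We take equidistance as the definition. Put
$$\mu_0:=\tfrac12,\qquad \mu_{n+1}:=\mu_n-\tfrac12\mu_n^2. \tag{1.1}$$
We show in Theorem 4.2 that the resulting method satisfies
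$$d(x_n,Tx_n)\le 4\mu_nd(x_0,p)\le\frac{8}{n+4}d(x_0,p)$$
in all hyperbolic spaces, and Lieder's estimate in CAT(0) spaces. No choice of parameters in (H) improves either worst-case constant, $4\mu_n$ or $2/(n+1)$, at any step.

The numbers $\mu_n$ are due to Contreras and Cominetti [5], who identified them as the optimal predetermined parameters in normed spaces, building on the tight bounds of Bravo, Champion and Cominetti [2]. Bravo, Cominetti and Lee [3, Theorem 5] recently gave a different adaptive method which attains the same bound in normed spaces. What is new here is that one rule, which in Hilbert spaces is exactly that of [9], attains both optimal bounds. No predetermined sequence does so (Remark 4.4).

Section 2 collects the background and some basic lemmas. Section 3 contains the divergence results, Section 4 treats the equidistant parameters, and Section 5 gives an example which can be checked by hand.

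## 2. Preliminaries and basic lemmas

Following Kohlenbach [13], a *hyperbolic space* is a metric space $(X,d)$ together with points $[x,y]_t\in X$, given for all $x,y\in X$ and $t\in[0,1]$, such that

- (W1) $d([x,y]_t,z)\le(1-t)d(x,z)+td(y,z)$,
- (W2) $d([x,y]_t,[x,y]_{t'})=|t-t'|d(x,y)$,
- (W3) $[x,y]_t=[y,x]_{1-t}$,
- (W4) $d([x,y]_t,[x',y']_t)\le(1-t)d(x,x')+td(y,y')$.

The map $t\mapsto[x,y]_t$ is a constant speed geodesic from $x$ to $y$, whose image we denote by $[x,y]$. We also write $(1-t)x\oplus ty$ for $[x,y]_t$. By (W2) and (W4), this point depends continuously on $(x,y,t)$. Normed spaces are real and carry their linear segments. A *strict contraction* is a map with Lipschitz constant less than $1$.

A hyperbolic space is CAT(0) if and only if
$$d^2([x,y]_{1/2},z)\le\tfrac12d^2(x,z)+\tfrac12d^2(y,z)-\tfrac14d^2(x,y) \tag{CN}$$
for all $x,y,z$, and it is a *Hadamard space* if it is also complete. In CAT(0) spaces one has (see [1] and [17, Section 2])
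$$d^2([x,y]_t,z)\le(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y), \tag{CN$^+$}$$
$$d^2(o,y)-d^2(o,x)+d^2(p,x)-d^2(p,y)\le2d(o,p)d(x,y). \tag{CS}$$

We next isolate one step of $(\mathrm{H_{adp}})$ with anchor $o$. For $x\ne y$, write $a=d(o,x)$, $D=d(o,y)$, $r=d(x,y)$ and
$$\varphi=\varphi(o,x,y):=\frac{D^2-a^2}{r^2}.$$
If $\varphi\ge0$, put $A(o,x,y):=[o,y]_{\varphi/(\varphi+1)}$. Since $|D-r|\le a$, we have
$$d(A(o,x,y),y)=\frac{Dr^2}{D^2-a^2+r^2}\ge\frac r2,\quad\text{with equality if }D=a+r. \tag{2.1}$$
We call $(\mathrm{H_{adp}})$ *well defined* if $\varphi_n\ge0$ whenever $Tx_n\neq x_n$. The iteration is unchanged when the metric is multiplied by a positive constant.

We use two classical theorems.

**Proposition 2.1** (Kirchheim [12]). *Let $F$ be a Lipschitz map from $\mathbb R^2$ to a metric space. For almost every $z\in\mathbb R^2$ there is a seminorm $N$ on $\mathbb R^2$ such that*
$$\lim_{h\downarrow0}\frac{d(F(z+hv),F(z+hw))}{h}=N(v-w)\quad\text{for all }v,w\in\mathbb R^2. \tag{2.2}$$

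**Proposition 2.2** (John [10]). *Every two-dimensional normed space has an inner product, with norm $|\cdot|_2\ge\|\cdot\|$, for which there are finitely many vectors $\xi_i$ with $\|\xi_i\|=|\xi_i|_2=1$ and numbers $c_i>0$ such that $\sum c_i=2$ and $\sum c_i\langle\xi_i,e\rangle^2=|e|_2^2$ for all $e$.*

We call a norm $N$ on $\mathbb R^2$ a *tangent norm* of $X$ if (2.2) holds for some Lipschitz map $F:\mathbb R^2\to X$ and some $z$. The hypothesis of the next lemma is a version of property (ET) of Lytchak and Wenger [15].

**Lemma 2.3.** *A hyperbolic space all of whose tangent norms are Euclidean is CAT(0).*

*Proof.* Let $o,x,y\in X$ with $L:=d(x,y)>0$. For $(u,t)\in[0,L]\times[0,1]$, put
$$\gamma(u):=[x,y]_{u/L},\qquad f(u):=d(o,\gamma(u)),\qquad F(u,t):=[o,\gamma(u)]_t.$$
The map $F$ is Lipschitz by (W2) and (W4). We extend it to $\mathbb R^2$ by composing with the projection onto the rectangle.

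At almost every interior point $(u,t)$, the derivative $f'(u)$ exists and (2.2) holds for some seminorm $N$. Then $N^2$ is a quadratic form. This is the hypothesis if $N$ is a norm, and otherwise $N$ is the absolute value of a linear form.

The function $d(o,F(u,t))=tf(u)$ has differential $\ell(v_1,v_2)=tf'v_1+fv_2$, and $|\ell|\le N$ by the triangle inequality. Moreover, $N(0,1)=f$ by (W2) and $N(1,0)\le t$ by (W4). Hence $B:=N^2-\ell^2$ is a positive semidefinite quadratic form which vanishes at $(0,1)$. It follows that $B(1,k)=B(1,0)\le t^2-t^2f'^2$ for all $k\in\mathbb R$, that is,
$$N^2(1,k)\le t^2+tk(f^2)'+k^2f^2. \tag{2.3}$$

Now let $\psi(u):=\min\{u,L-u\}$ and $\tau:=1-\varepsilon\psi$, where $0<\varepsilon<2/L$. By Fubini's theorem, for almost every $\theta\in(0,1)$, the above applies at $(u,\theta\tau(u))$ for almost every $u$. For such $\theta$, the Lipschitz curve $c_\theta(u):=F(u,\theta\tau(u))$ has speed $N(1,\theta\tau'(u))$ almost everywhere. So (2.3) and the Cauchy–Schwarz inequality give
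$$d^2(c_\theta(0),c_\theta(L))\le L\theta^2\int_0^L\left(\tau^2+\tau\tau'(f^2)'+\tau'^2f^2\right)du.$$
As $\theta\to1$, the left-hand side tends to $L^2$. Expanding in $\varepsilon$, we obtain
$$L\le L-\varepsilon\int_0^L\left(2\psi+\psi'(f^2)'\right)du+O(\varepsilon^2).$$
The last integral is therefore nonpositive. It equals $L^2/2+2f^2(L/2)-f^2(0)-f^2(L)$, which proves (CN). ∎

We say that $X$ has *stable midpoints* if for every $\varepsilon>0$ there is a $\delta>0$ such that, for all $x,y,m\in X$ and $\ell:=d(x,y)/2$,
$$\max\{d(x,m),d(y,m)\}\le(1+\delta)\ell\quad\Longrightarrow\quad d(m,[x,y]_{1/2})\le\varepsilon\ell.$$

Given a tangent norm $N$, with $F$ and $z$ as in (2.2), write $F_h(v):=F(z+hv)$. A family of points $(p_h)$ *tracks* $v\in\mathbb R^2$ if $d(p_h,F_h(v))=o(h)$ as $h\downarrow0$. If $(p_h)$ and $(q_h)$ track $v$ and $w$, then $d(p_h,q_h)/h\to N(v-w)$.

**Lemma 2.4.** *Let $X$ be a hyperbolic space with stable midpoints. If $(p_h)$ and $(q_h)$ track $v$ and $w$, and $t_h\to t$ in $[0,1]$, then $([p_h,q_h]_{t_h})$ tracks $v_t:=(1-t)v+tw$.*

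*Proof.* The case $v=w$ is clear, so let $v\ne w$. By (W2), we may assume $t_h=t$. Let $J$ be the set of all $t$ for which the claim holds. It contains $0$ and $1$, and it is closed by (W2) and (2.2).

Let $t,t'\in J$ be distinct, with mean $t''$, and put $\ell_h:=d(F_h(v_t),F_h(v_{t'}))/2$. Then $\ell_h/h$ has a positive limit. Both $[p_h,q_h]_{t''}$ and $F_h(v_{t''})$ have distance $(1+o(1))\ell_h$ from each of $F_h(v_t)$ and $F_h(v_{t'})$. By stability, both lie within $o(h)$ of $[F_h(v_t),F_h(v_{t'})]_{1/2}$. Hence $t''\in J$, and so $J=[0,1]$. ∎

The last lemma is only needed in Section 4. For the sequence (1.1), we have $1/\mu_{n+1}-1/\mu_n=1/(2-\mu_n)$. Thus $\mu_n\le2/(n+4)$ and $n\mu_n\to2$.

**Lemma 2.5.** *Let $0<s_n\le D_n\le1$ for $n\le M$, with $s_0=D_0/2$. Suppose that*
$$s_{n+1}\le s_n\quad\text{and}\quad 2D_ns_{n+1}\le s_n(D_n-s_n+D_{n+1})$$
*for all $n<M$. Then $s_n\le\mu_n$ for all $n\le M$.*

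*Proof.* Consider the affine functions
$$P_n(b):=\frac{b+D_n}{s_n}-n,\qquad Q_j(b):=\frac{b+1}{\mu_j}-j,$$
and put $\beta_j:=1-\mu_j$ and $\beta_{-1}:=0$. The difference $Q_{j+1}-Q_j$ is increasing, and
$$Q_{j+1}(\beta_j)=Q_j(\beta_j)=2/\mu_j-1-j.$$
Hence $G:=\sup_jQ_j$ equals $Q_j$ on $[\beta_{j-1},\beta_j]$. These intervals cover $[0,1)$.

We show by induction that for each $n\le M$ there is a $b\in[0,1)$ with $P_n(b)\ge G(b)$. This suffices, since $P_n(b)\ge Q_n(b)$ and $D_n\le1$ imply $s_n\le\mu_n$. For $n=0$, we have $P_0(0)=2=G(0)$.

Suppose that $b$ works for some $n<M$, and put $a:=D_n-s_n\in[0,1)$. The second hypothesis gives $P_{n+1}(a)\ge 2D_n/s_n-n-1=P_n(a)$. The first then gives $P_{n+1}\ge P_n$ on $[a,1)$. So it is enough to find $b'\in[a,1)$ with $P_n(b')\ge G(b')$.

If $a\le b$, take $b'=b$. If $b<a\le\beta_n$, take $b'=\beta_n$. Indeed, $P_n-Q_n$ is nondecreasing because $s_n\le\mu_n$, so $P_n(\beta_n)\ge Q_n(\beta_n)=G(\beta_n)$.

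In the remaining case, choose $j\ge n$ with $\beta_j<a\le\beta_{j+1}$. Since $s_n\le1-a$,
$$P_n(a)=\frac{2a}{s_n}+1-n\ge\frac{2}{1-a}-1-j.$$
As a function of $a$, the right-hand side is convex, agrees with $Q_{j+1}$ at $\beta_j$, and has slope $2/\mu_j^2\ge1/\mu_{j+1}$ there. Thus $P_n(a)\ge Q_{j+1}(a)=G(a)$, and we take $b'=a$. ∎

## 3. Main results

Unless stated otherwise, $X$ is a hyperbolic space. All maps constructed in this section have the form $T=\gamma\circ g$, where $g:X\to I$ and $\gamma:I\to X$ are Lipschitz and $I$ is a compact interval. Such a map has a fixed point, even if $X$ is incomplete, because $g\circ\gamma$ has one.

We begin with the case in which midpoints are not stable.

**Lemma 3.1.** *If $X$ does not have stable midpoints, then there are a strict contraction $T:X\to X$ with a fixed point and an anchor for which $(\mathrm{H_{adp}})$ is well defined, diverges, and satisfies $\inf_nd(x_n,Tx_n)>0$.*

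*Proof.* Let $\varepsilon\in(0,1]$ witness the failure of stability, and put
$$\beta:=\varepsilon/8,\qquad\eta:=\beta\varepsilon^2/100,\qquad q:=1-\eta.$$
Let $\delta>0$ be sufficiently small in terms of $\varepsilon$. All constants implicit in $O(\delta)$ below are absolute. After rescaling the metric, there are points $o,b,m$ with
$$d(o,b)=2,\qquad d(o,m),\,d(b,m)\le1+\delta,\qquad d(m,c)>\varepsilon,$$
where $c:=[o,b]_{1/2}$. Write $|x|:=d(o,x)$ and $\gamma(t):=[b,m]_t$. The path $\gamma$ is $(1+\delta)$-Lipschitz, and the triangle inequality gives $|\gamma(t)|=2-t+O(\delta)$. Define
$$Tx:=\gamma(q\min\{|x|,1\}).$$
Its Lipschitz constant is at most $q(1+\delta)<1$. We use the anchor $o$.

Let $S$ be the set of points $x$ with $|x|\le\beta$ which lie on $[o,\gamma(t)]$ for some $t\in[1/2,1]$. Clearly $o\in S$. We show that two steps of the iteration lead from $S$ back to $S$.

Let $x\in S$, with $t$ as above, and put $a:=|x|$ and $y:=Tx=\gamma(qa)$. Then $D:=|y|=2-qa+O(\delta)$. The residual $r:=d(x,y)$ satisfies
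$$D-a\le r\le d(x,\gamma(t))+d(\gamma(t),y)\le(2-t-a)+(t-qa)+O(\delta).$$
Hence $r=D-a+O(\delta)$. In particular, $r\ge1$ and $\varphi(o,x,y)>0$. By the formula in (2.1), the next point $x':=A(o,x,y)$ satisfies
$$|x'|=\frac{D+a}{2}+O(\delta)=1+\frac{\eta a}{2}+O(\delta).$$
Comparing both $x'$ and $c$ with $[o,y]_{1/2}$, by (W2) and (W4) respectively, we get
$$d(x',c)\le\frac a2+\frac{d(y,b)}2+O(\delta)\le\beta+O(\delta).$$

Now $y':=Tx'=\gamma(t')$ with $t'=q+O(\delta)\ge1/2$. Thus $|y'|=1+\eta+O(\delta)$ and $d(y',m)\le\eta+O(\delta)$. For small $\delta$, it follows that
$$d(x',y')\ge\varepsilon/2,\qquad0<|y'|-|x'|\le2\eta,\qquad|y'|\le2.$$
Therefore $0<\varphi(o,x',y')\le32\eta/\varepsilon^2$. The next point $x'':=A(o,x',y')$ lies on $[o,\gamma(t')]$ and satisfies $|x''|\le64\eta/\varepsilon^2\le\beta$. So $x''\in S$.

By induction, the iteration is well defined, all residuals are at least $\varepsilon/2$, and $|x_{2n}|\le1/8$ while $|x_{2n+1}|\ge1/2$. ∎

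In the other case we look for a step which stops too close to $Tx_n$, leaving enough room to send the iteration back to its anchor.

**Definition 3.2.** A triple $(o,y_0,y_1)$ is *critical* if $z_1:=[o,y_0]_{1/2}$ satisfies $d(o,z_1)<d(o,y_1)$ and if, with $z_2:=A(o,z_1,y_1)$,

- (a) $d(y_0,y_1)<d(o,z_1)$,
- (b) $d(y_1,z_2)<d(z_1,z_2)$,
- (c) $d(y_0,y_1)+d(y_1,z_2)<d(o,z_2)$.

**Lemma 3.3.** *If $X$ contains a critical triple, then there is a strict contraction $T:X\to X$ with a fixed point for which $(\mathrm{H_{adp}})$, anchored at $o$, is the periodic sequence $o,z_1,z_2,o,z_1,z_2,\dots$*

*Proof.* Put $\rho:=d(o,z_2)$, so that $0<\rho<d(o,y_1)$. We first show that $z_2$ is not isolated in the sphere $\Sigma$ of radius $\rho$ around $o$.

Let $\alpha$ be the path which runs along $[y_1,z_1]$ and then along $[z_1,o]$, stopped at its first point $z^*$ in $\Sigma$. We claim that $z^*\ne z_2$. If $z_2\in[y_1,z_1]$, then (b) gives $d(y_1,z_2)<d(y_1,z_1)/2$, contradicting (2.1). If $z_2\in[z_1,o]$, then
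$$d(z_1,z_2)=d(o,z_1)-\rho<d(o,y_1)-\rho=d(y_1,z_2),$$
contradicting (b). Hence $u\mapsto[o,\alpha(u)]_{\rho/d(o,\alpha(u))}$ is a nonconstant continuous path in $\Sigma$ starting at $z_2$, as required.

We can therefore choose $y_2\in\Sigma\setminus\{z_2\}$ so close to $z_2$ that $\ell_1:=d(y_0,y_1)$ and $\ell_2:=d(y_1,y_2)$ satisfy
$$\ell_1\le qd(o,z_1),\qquad\ell_2\le qd(z_1,z_2),\qquad\ell_1+\ell_2\le qd(o,z_2)$$
for some $q<1$. Let $\gamma:[0,\ell_1+\ell_2]\to X$ run with unit speed along $[y_0,y_1]$ and then along $[y_1,y_2]$. Define
$$Tx:=\gamma\big(\min\{qd(x,o),\ \ell_1+qd(x,z_1),\ \ell_1+\ell_2\}\big).$$
Then $T$ is $q$-Lipschitz, $To=y_0$, $Tz_1=y_1$ and $Tz_2=y_2$.

Starting from $x_0=o$, we get $\varphi_0=1$, $x_1=z_1$ and $x_2=z_2$. Since $y_2$ and $z_2$ are distinct points of $\Sigma$, we have $\varphi_2=0$ and $x_3=o$. Each step depends only on the anchor and the current point, so the sequence repeats. ∎

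**Lemma 3.4.** *Every two-dimensional normed space which is not Euclidean contains a critical triple.*

*Proof.* Take the inner product of Proposition 2.2 and let $C:=\{\xi:\|\xi\|=|\xi|_2=1\}$. This is a closed, symmetric, proper subset of the Euclidean unit circle. For $\xi\in C$, a line supporting the unit ball at $\xi$ also supports the inscribed disc. Hence
$$\langle\xi,w\rangle\le\|w\|\le|w|_2\quad\text{for all }w. \tag{3.1}$$
In particular, for fixed $w$ and $R\to\infty$,
$$\|R\xi+w\|=R+\langle\xi,w\rangle+O(1/R). \tag{3.2}$$

By Proposition 2.2, for each Euclidean unit vector $e$ there is a $\xi\in C$ with $\langle\xi,e\rangle\ge1/\sqrt2$. So every arc complementary to $C$ has length at most $\pi/2$. Let $\xi,\zeta\in C$ be the endpoints of such an arc, and put $c:=\langle\xi,\zeta\rangle\ge0$ and $v:=\xi+\zeta$. As $v/|v|_2\notin C$, we have
$$\sigma:=\frac{\|v\|^2}{|v|_2^2}=\frac{\|v\|^2}{2(1+c)}\in(0,1).$$

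For large $R$, take $o:=0$, $y_1:=R\xi$ and $y_0:=2(R\xi-v)$, so that $z_1=R\xi-v$. By (3.2),
$$\|z_1\|=R-(1+c)+O(1/R),\qquad\|y_0-y_1\|=R-2(1+c)+O(1/R).$$
This gives $\|z_1\|<\|y_1\|$ and (a). It also gives $\varphi(o,z_1,y_1)=R/\sigma+O(1)$. Hence $z_2=(R-s)\xi$, where $s=\|y_1-z_2\|\to\sigma<1$. Applying (3.1) at $\zeta$, we obtain
$$\|z_2-z_1\|=\|\zeta+(1-s)\xi\|\ge1+(1-s)c\geq 1>s$$
for large $R$, which is (b). Finally,
$$\|z_2\|-\|y_0-y_1\|-s\to2(1+c-\sigma)>0,$$
which gives (c). ∎

Joining the two cases yields our main result.

**Theorem 3.5.** *Let $X$ be a hyperbolic space which is not CAT(0). Then there are a strict contraction $T:X\to X$ with a fixed point and an anchor $x_0$ such that $(\mathrm{H_{adp}})$ is well defined, does not converge, and satisfies*
$$\inf_nd(x_n,Tx_n)>0.$$
*If $X$ has stable midpoints or is a normed space, the sequence can be chosen to have period three.*

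*Proof.* If $X$ does not have stable midpoints, the first claim is Lemma 3.1.

Suppose that $X$ has stable midpoints. By Lemma 2.3, it has a non-Euclidean tangent norm $N$, and by Lemma 3.4 there is a critical triple $(o,y_0,y_1)$ in $(\mathbb R^2,N)$. Consider the triples $(F_h(o),F_h(y_0),F_h(y_1))$ in $X$. By Lemma 2.4, the midpoints $z_{1,h}:=[F_h(o),F_h(y_0)]_{1/2}$ track $z_1$. Since $\varphi$ is a continuous and scale invariant function of the three distances involved,
$$\varphi(F_h(o),z_{1,h},F_h(y_1))\to\varphi(o,z_1,y_1)>0.$$
By Lemma 2.4 again, the points $A(F_h(o),z_{1,h},F_h(y_1))$ track $z_2$. So all distances in Definition 3.2, divided by $h$, converge to their counterparts in the plane. The inequalities there are strict, so the triple in $X$ is critical for small $h$. Now Lemma 3.3 applies.

Finally, let $X$ be a normed space which is not CAT(0). Then the parallelogram law fails in some two-dimensional subspace, and Lemmas 3.4 and 3.3 apply directly. ∎

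**Corollary 3.6.** *For a complete hyperbolic space $X$, the following are equivalent:*

1. *$X$ is a Hadamard space.*
2. *For every nonexpansive $T:X\to X$ with a fixed point and every anchor, $(\mathrm{H_{adp}})$ is well defined and converges to a fixed point.*
3. *For every strict contraction $T:X\to X$ and every anchor for which $(\mathrm{H_{adp}})$ is well defined, $\inf_nd(x_n,Tx_n)=0$.*

*In particular, a Banach space satisfies (2) if and only if it is a Hilbert space.*

*Proof.* That (1) implies (2) is [17, Lemma 3.1 and Theorem 3.12]. Banach's fixed point theorem shows that (2) implies (3), and Theorem 3.5 shows that (3) implies (1). ∎

The same cycles rule out positive curvature on manifolds, however small it is.

**Theorem 3.7.** *Let $X$ be a complete connected Riemannian manifold, with $[x,y]_t$ defined by any choice of minimizing geodesics. Then statement (2) of Corollary 3.6 holds if and only if $X$ is simply connected and has nonpositive sectional curvature.*

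*Proof.* Such manifolds are Hadamard spaces, so one direction follows from [17].

Suppose that a tangent plane at a point $y_1$ has sectional curvature $K>0$, and identify it with the Euclidean plane. We use the standard expansion
$$d^2(\exp(hv),\exp(hw))=h^2|v-w|_2^2-\tfrac K3h^4\det(v,w)^2+O(h^5),$$
which is uniform for bounded $v,w$ in this plane. For small $h>0$, put $o:=\exp(h(10,0))$ and $z_1:=\exp(h(2,1))$. Obtain $y_0$ by extending the geodesic from $o$ to $z_1$ to twice its length. The expansion gives $\varphi(o,z_1,y_1)=7+\frac{20}3Kh^2+O(h^3)$. Hence $z_2=\exp(h(s,0))$ with $s=\frac54-\frac{25}{24}Kh^2+O(h^3)$, and
$$d^2(z_1,z_2)-d^2(y_1,z_2)=h^2(5-4s)-\tfrac K3h^4s^2+O(h^5)=\tfrac{175}{48}Kh^4+O(h^5).$$
This proves (b) for small $h$. After division by $h$, conditions (a) and (c) tend to the true inequalities $\sqrt{40}<\sqrt{65}$ and $\sqrt{40}+\frac54<\frac{35}4$. Small geodesic spheres have no isolated points, so the construction in Lemma 3.3 gives a cycle of period three.

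Suppose instead that $X$ is not simply connected. The two halves of a shortest noncontractible loop based at a point $o$ are distinct minimizing geodesics from $o$ to some point $b$. Their midpoints differ, so one of them, say $m$, differs from $[o,b]_{1/2}$. The map $Tx:=[b,m]_{\min\{1,\,2d(o,x)/d(o,b)\}}$ is nonexpansive and has a fixed point. With anchor $o$, we get $x_1=[o,b]_{1/2}$, $Tx_1=m$, $\varphi_1=0$ and $x_2=o$. ∎

**Remark 3.8.** These results concern $(\mathrm{H_{adp}})$ as defined in [17], and not variants which force $\varphi_n$ to grow. We do not know whether statement (2) of Corollary 3.6 characterizes Hadamard spaces among all complete geodesic spaces.

## 4. Optimal anchoring parameters in hyperbolic spaces

Let $X$ be a hyperbolic space and let $T:X\to X$ be nonexpansive. Given $x_n$, write $w_n(\lambda):=\lambda x_0\oplus(1-\lambda)Tx_n$ and define
$$\lambda_n:=\min\{\lambda\in[0,1]: d(w_n(\lambda),x_n)\le d(w_n(\lambda),Tx_n)\},\qquad x_{n+1}:=w_n(\lambda_n). \tag{$\mathrm{H_{eq}}$}$$
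Finding $\lambda_n$ requires no further evaluation of $T$. We abbreviate
$$r_n:=d(x_n,Tx_n),\qquad D_n:=d(x_0,Tx_n),\qquad s_n:=\lambda_nD_n.$$
By continuity and minimality, $d(x_{n+1},x_n)=d(x_{n+1},Tx_n)=s_n$, and so $r_n\le2s_n$. If $r_n=0$, then $\lambda_n=0$ and the sequence is constant from then on. If $r_0>0$, then $\lambda_0=1/2$.

**Lemma 4.1.** *The minimum in $(\mathrm{H_{eq}})$ exists for all $n$, and $\lambda_{n+1}\le\lambda_n$. With $t_n:=d(Tx_n,Tx_{n+1})\le s_n$, we have*
$$2s_{n+1}\le(1-\lambda_n)t_n+\lambda_nD_{n+1}\le s_n+t_n. \tag{4.1}$$

*Proof.* The set in $(\mathrm{H_{eq}})$ is closed, and for $n=0$ it contains $1/2$. Suppose that $\lambda_n$ exists. We have $|D_{n+1}-D_n|\le t_n\le s_n$, so (W4) gives
$$d(w_{n+1}(\lambda_n),x_{n+1})\le(1-\lambda_n)t_n\le\lambda_n(D_n-s_n)\le\lambda_nD_{n+1}.$$
Thus $\lambda_n$ belongs to the set defining $\lambda_{n+1}$. Using also (W2),
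$$s_{n+1}=d(x_{n+2},x_{n+1})\le(\lambda_n-\lambda_{n+1})D_{n+1}+(1-\lambda_n)t_n.$$
This is the first inequality in (4.1). The second follows from $D_{n+1}\le D_n+t_n$. ∎

**Theorem 4.2.** *Let $T$ be a nonexpansive self-map of a hyperbolic space $X$, let $p$ be a fixed point, and let $(x_n)$ be generated by $(\mathrm{H_{eq}})$.*

1. *For all $n$, we have $r_n\le4\min\{\lambda_n,\mu_n\}\,d(x_0,p)\le8d(x_0,p)/(n+4)$.*
2. *If $X$ is CAT(0), then $r_n\le2d(x_0,p)/(n+1)$. In Hilbert spaces, $(\mathrm{H_{eq}})$ coincides with $(\mathrm{H_{adp}})$.*
3. *If $T$ is $q$-Lipschitz with $q<1$, then $r_n\le\left(\frac{1+q}2\right)^nr_0$.*
4. *If $X$ is a Hadamard space or a uniformly smooth Banach space, then $(x_n)$ converges to a fixed point of $T$.*

*Proof.* In (1)–(3) we may assume $r_n>0$, so that $r_k$, $\lambda_k$ and $s_k$ are positive for all $k\le n$.

(1) By (W1) and induction, $d(x_k,p)\le d(x_0,p)$, and so $D_k\le2d(x_0,p)$. Rescale so that $2d(x_0,p)=1$. By (4.1), we have $s_{k+1}\le s_k$ and
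$$2s_{k+1}\le\lambda_k(D_k-s_k+D_{k+1}).$$
Lemma 2.5 now gives $s_n\le\mu_n$. Since also $s_n\le\lambda_n$ and $r_n\le2s_n$, the claim follows.

(2) Put $\varphi_k:=\varphi(x_0,x_k,Tx_k)$. For every $z$, (CN$^+$) gives
$$d^2(x_{k+1},z)\le\lambda_kd^2(x_0,z)+(1-\lambda_k)d^2(Tx_k,z)-\lambda_k(1-\lambda_k)D_k^2.$$
For $z=x_k$, the left-hand side is $\lambda_k^2D_k^2$, and rearranging yields $\varphi_k+1\le1/\lambda_k$. In a Hilbert space this is an equality, so the two methods coincide. For $z=Tx_{k+1}$, we use $t_k\le\lambda_kD_k$ and obtain, as in [17, Lemma 3.1],
$$r_{k+1}^2\le\lambda_k\left(D_{k+1}^2-(1-\lambda_k)^2D_k^2\right)=\lambda_k\varphi_{k+1}r_{k+1}^2\qquad(k<n).$$
Hence $\varphi_{k+1}\ge1/\lambda_k\ge\varphi_k+1$, and so $\varphi_n\ge n+1$. Finally, (CS) and $d(p,Tx_n)\le d(p,x_n)$ give $\varphi_nr_n^2\le2d(x_0,p)r_n$.

(3) Here $t_k\le qs_k$, so (4.1) gives $2s_{k+1}\le(1+q)s_k$. The claim follows since $2s_0=r_0$.

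(4) We may assume that all $r_n$ are positive. If $\sum\lambda_n<\infty$, then $\sum s_n<\infty$, so $(x_n)$ converges, and its limit is fixed by (1).

Suppose that $\sum\lambda_n=\infty$. For $n\ge1$, we have $d(x_0,x_n)=D_{n-1}-s_{n-1}\le D_n$, whence $r_0\le D_n+d(Tx_n,Tx_0)\le2D_n$. As $s_n\to0$, the parameters $\lambda_n=s_n/D_n\in(0,1)$ decrease to $0$. Thus $(x_n)$ is an iteration (H) with
$$\lambda_n\to0,\qquad\sum\lambda_n=\infty,\qquad\sum|\lambda_{n+1}-\lambda_n|<\infty.$$
Under these conditions, (H) converges to a fixed point in Hadamard spaces by [20], and in uniformly smooth Banach spaces by [22] together with [18]. ∎

The constant $4\mu_n$ cannot be lowered, even by choosing the parameters with full knowledge of $T$. The extremal maps in [2, 3] depend on the parameter sequence. The following explicit map realizes their lower recursion for all sequences at once.

**Proposition 4.3.** *There are a separable Banach space $E$, a nonexpansive map $T:E\to E$ with a fixed point $p$, and a point $x_0\ne p$ such that every iteration* (H) *with parameters in $[0,1]$ satisfies*
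$$\|x_n-Tx_n\|\ge4\mu_n\|x_0-p\|\quad\text{for all }n.$$

*Proof.* Let $E:=C([0,1]^{\mathbb N})\times\mathbb R$ with the maximum norm. Define $T(g,\alpha):=(\tilde g,\alpha)$, where $\tilde g(u_0,u_1,\dots)$ is the median of the three numbers
$$\tfrac12-|\alpha|,\qquad u_0+g(u_1,u_2,\dots),\qquad\tfrac12+|\alpha|.$$
The median is $1$-Lipschitz for the maximum norm, so $T$ is nonexpansive. It fixes $p:=(\frac12,0)$. Take $x_0:=(0,\frac12)$, so that $\|x_0-p\|=\frac12$. Then $x_n=(g_n,\frac12)$, where
$$g_{n+1}=(1-\lambda_n)\tilde g_n,\qquad\tilde g_n(u_0,u_1,\dots)=\min\{1,u_0+g_n(u_1,u_2,\dots)\}.$$

Let $\omega_0:=(1,1,\dots)$, and obtain $\omega_{n+1}$ by placing $\lambda_n$ in front of $\omega_n$. By induction, $\tilde g_n(\omega_n)=1$. Hence $e_n:=1-g_n(\omega_n)$ is a lower bound for $\|x_n-Tx_n\|$. We have $e_0=1$ and
$$e_{n+1}\ge1-(1-\lambda_n)(\lambda_n+1-e_n)=\lambda_n^2+(1-\lambda_n)e_n. \tag{4.2}$$
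If $e_n\ge2\mu_n$, this gives $e_{n+1}\ge(\lambda_n-\mu_n)^2+2\mu_{n+1}$. So $e_n\ge2\mu_n$ for all $n$. ∎

**Remark 4.4.** The bound in Theorem 4.2(2) is optimal by an example of Park and Ryu [16]. Let $v_0,\dots,v_n$ be an orthonormal basis of $\mathbb R^{n+1}$, and let $U$ be the linear isometry with $Uv_k=v_{k+1}$ for $k<n$ and $Uv_n=-v_0$. For $x_0:=\frac12\sum v_k$, we have $x_0-Ux_0=v_0$. So for any iteration (H), the vector $x_n-Ux_n$ is a convex combination of $v_0,\dots,v_n$. Its norm is at least $(n+1)^{-1/2}=2\|x_0\|/(n+1)$, with equality only for equal weights, that is, only if $\lambda_k=1/(k+2)$ for all $k<n$.

For these parameters, (4.2) gives $e_n\ge\frac1{n+1}\sum_{k=1}^{n+1}\frac1k$, a logarithmic loss known from [2]. Thus a predetermined sequence which satisfies Theorem 4.2(2) does not even give residuals of order $1/n$ in all normed spaces. Attaining both bounds requires adaptivity.

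## 5. A numerical example

The cycle of Theorem 3.5 already occurs for an affine map in two dimensions. On $\mathbb R^2$ with the maximum norm, let
$$T(a,b):=(6,2)-\frac{5a-b}{7}\,(1,1).$$
This map has Lipschitz constant $6/7$ and fixed point $(38/11,-6/11)$. Table 1 lists the exact values of $(\mathrm{H_{adp}})$ for $x_0=(0,0)$.

| $n$ | $x_n$ | $Tx_n$ | $d(x_n,Tx_n)$ | $\varphi_n$ |
|---|---|---|---|---|
| 0 | $(0,0)$ | $(6,2)$ | $6$ | $1$ |
| 1 | $(3,1)$ | $(4,0)$ | $1$ | $7$ |
| 2 | $(7/2,0)$ | $(7/2,-1/2)$ | $1/2$ | $0$ |
| 3 | $(0,0)$ | $(6,2)$ | $6$ | $1$ |

*Table 1. A cycle of $(\mathrm{H_{adp}})$ for an affine contraction.*

The failure begins at $x_2$, which has distance $1$ from $x_1$ but only $1/2$ from $Tx_1$. The iteration $(\mathrm{H_{eq}})$ instead takes $x_2=(3,0)$ and $x_3=(24/7,-8/63)$, with residuals $6/7$ and $50/147$. By Theorem 4.2(3), its residuals are at most $6(13/14)^n$.
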